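\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}

\title{Exact power envelope for eigenvalue tests of sphericity against well-conditioned, balanced Gaussian superimpositions of Separable Covariance Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose $X=\sum_{r=1}^K A_r^{1/2}Z_rB_r^{1/2}$, where the $Z_r$ are independent $p\times n$ standard Gaussian matrices, real or complex, and $p/n\to c\in(0,\infty)$. Assume that the covariance matrix of the $pn$ entries has eigenvalues bounded away from $0$ and $\infty$. We call the model balanced if $\E XX^*=nI$ and $\E X^*X=pI$. For a balanced model, we show that the joint law of all the eigenvalues of $S_n=\frac1nXX^*$ is contiguous to the white Wishart law, so that no eigenvalue test of sphericity is consistent. This holds for arbitrary $K$ and without commutativity. When $K$ is fixed and the scaling matrices have bounded norms and convergent mixed second moments, the log-likelihood ratio of the whole spectrum is asymptotically an explicit quadratic function of linear spectral statistics. For these models, therefore, the Gaussian limit of linear spectral statistics contains all the information in the spectrum, and it yields the exact power envelope.
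\end{abstract}

\section{Introduction}

Tests about a high-dimensional covariance structure are commonly built from linear spectral statistics (LSS) $\sum_i f(\lambda_i)$. A central limit theorem (CLT) for LSS gives the power of each such test. It does not say whether some other function of the eigenvalues would do better. Spacings, extreme eigenvalues and test functions that oscillate faster as the dimension grows all lie outside its scope.

The CLT of Bai and Silverstein \cite{BS} was extended to separable covariances in \cite{BLP} and to random effects models in \cite{XJ}. Hazarika and Paul \cite{HP} recently treated
\begin{equation}\label{model}
S_n=\frac1nXX^*,\qquad X=\sum_{r=1}^KA_r^{1/2}Z_rB_r^{1/2},
\end{equation}
with $K$ fixed and commuting families $\{A_r\}$ and $\{B_r\}$. First order results for a related non-commuting model are in \cite{De}. As an application, \cite{HP} proposes to test sphericity by the ratio of the second spectral moment to the square of the first, and to use the CLT to study this test under alternatives of the form \eqref{model}.

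Bounds that apply to every eigenvalue test are known for alternatives much closer to the null. Onatski, Moreira and Hallin \cite{OMH} found the power envelope against a subcritical spike; see also \cite{JO}, and \cite{Do} for optimality among LSS. Dense alternatives are studied in \cite{CM,HPT}. In the lower bounds of \cite{OMH,CM} with $p\asymp n$, the columns are i.i.d.\ and their covariance is at bounded Frobenius distance from the identity. In a superimposition, by contrast, every entry may have a variance far from one.

Our goal is to determine how far one can improve on the CLT, and on the test proposed in \cite{HP}, by using the whole spectrum. Throughout, the innovations are Gaussian and the covariance of $X$ is well conditioned. We prove three results.
\begin{enumerate}
\item Suppose the average row and column covariances are polynomially close to the identity in operator norm. Then some eigenvalue test is consistent if and only if the moment ratio test is. For balanced models none is.
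\item For balanced models with fixed $K$, bounded scaling matrices and convergent mixed second moments, the LSS are asymptotically sufficient for the spectrum. This gives the exact power envelope, which the moment ratio test does not attain.
\item For $c<1$, two models have contiguous spectra if they share a centering that is regular and has a single band, and if this persists when a little white noise is removed.
\end{enumerate}
For instance, take a $2\times2$ checkerboard of equal blocks with variances $1.99$ and $0.01$. The relative entropy of this matrix with respect to white noise is of order $n^2$. That of its eigenvalues stays bounded.

The main difficulty is that we have no usable formula for the eigenvalue density. The usual substitute is the second moment of the likelihood ratio averaged over rotations, but that moment can be infinite once variances exceed two. We instead remove a little white noise from both models, and restore it through singular value flows driven by the same Brownian motions. A Nash-type inequality, whose low frequency part consists exactly of LSS, shows that the two spectra merge as soon as their LSS agree. No local law is needed.

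Several ingredients come from earlier work. The coupling is that of Bourgade, Erd\H{o}s, Yau and Yin \cite{BEYY}, and Nash's method was applied to the associated parabolic equation in \cite{EY}. Both papers concern local statistics. The closest work in method is that of Chen and Li \cite{CL} on low-degree hardness. For symmetric matrices perturbed by GOE noise, they pass from a transportation estimate to convergence of the spectrum in total variation, using the Gaussian entropy formula as in \cite{BCL}. Our last step is the same. Here, however, low-degree statistics do see the alternative, and the problem is to identify a nonzero limiting distance. Balanced covariances are called \emph{cores} in \cite{HMZ}. Our computation of their Gaussian limit adapts the diagram counts of \cite{AZ,KMS}.

When $K=1$ the only balanced model is white noise, so the phenomenon belongs to superimpositions. Section \ref{sec:model} states the results and derives them from a wrapper lemma. Section \ref{sec:sketch} outlines the remaining proofs. Section \ref{sec:essential} gives the a priori bounds, Section \ref{sec:clt} identifies the Gaussian limit, and Section \ref{sec:merge} proves the wrapper lemma. The results that we quote are stated in the Appendix.

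\section{Model and preliminaries}\label{sec:model}

\textbf{Notation:} $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. For a signed measure, $\|\mu\|_1$ is the total mass of $|\mu|$. $\KL$ denotes relative entropy. We put $\beta=1$ when all matrices are real, and $\beta=2$ when the innovations are circular complex Gaussian. Constants $C$ do not depend on $n$, and estimates are meant for large $n$.

The law of the matrix \eqref{model} is determined by its covariance
\begin{equation}\label{cov}
\Sigma=\sum_{r=1}^KA_r\otimes B_r^\top,\qquad \E X_{ij}\overline{X_{kl}}=\sum_{r=1}^K(A_r)_{ik}(B_r)_{lj}.
\end{equation}
More generally, we allow any centered Gaussian matrix with covariance \eqref{cov}, where the factors are Hermitian and only the sum needs to be p.s.d. Transposition preserves the nonzero singular values, so we take $p\le n$. Let $\x=(x_1\ge\dots\ge x_p)$ be the singular values of $X/\sqrt n$, and let $P_n^\Sigma$ be their joint law. An \emph{eigenvalue test} is a test based on $\x$. It is \emph{consistent} if both error probabilities tend to zero.

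\begin{definition}
The \emph{imbalance} of the model is described by
\[
a=\frac1n\E XX^*-I_p,\qquad b=\frac1p\E X^*X-I_n,\qquad \Delta_n=\|a\|_F^2+\|b\|_F^2 .
\]
The model is \emph{balanced} if $\Delta_n=0$. We also define the $K\times K$ matrices of mixed second moments, $\Lambda_n[r,s]=p^{-1}\tr A_rA_s$ and $\Theta_n[r,s]=n^{-1}\tr B_rB_s$.
\end{definition}

\begin{definition}
Let $H=n^{-1/2}\left(\begin{smallmatrix}0&X\\X^*&0\end{smallmatrix}\right)$. For $\Im z>0$, let $M(z)$ be the unique solution \cite{HRS} of
\begin{equation}\label{dyson}
-M^{-1}=zI+\E[HMH],\qquad \Im M>0 .
\end{equation}
Then $\tr M$ is the Stieltjes transform of $p\nu^\Sigma+p\check\nu^\Sigma+(n-p)\delta_0$, where $\nu^\Sigma$ is a probability measure on $[0,\infty)$ and $\check\nu^\Sigma$ is its reflection. We call $\nu^\Sigma$ the \emph{centering}.

A probability measure $\nu$ is \emph{$R$-regular} if it has a density, its support is an interval $[e_-,e_+]\subset[0,R]$ of length at least $1/R$, and $\nu(J)\ge|J|^{3/2}/R$ for each subinterval $J$ of the support.
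\end{definition}

For commuting scaling matrices, $\nu^\Sigma$ is the image under the square root of the centering $F^{c_n,H_n,G_n}$ of \cite{HP}. For a balanced model, the white solution of \eqref{dyson}, which is scalar on each of the two blocks, is still a solution. Hence $\nu^\Sigma=\nu^I$, the image of the Mar\v{c}enko--Pastur law $F^{c_n}$, where $c_n=p/n$. With $e_\pm=1\pm\sqrt{c_n}$, its density is
\[
\frac{\sqrt{(e_+^2-s^2)(s^2-e_-^2)}}{\pi c_ns}\ \ge\ \frac{\sqrt{(e_+-s)(s-e_-)}}{\pi\sqrt2}.
\]
So $\nu^I$ is $R$-regular uniformly in $n$ under the first of the following conditions.
\begin{enumerate}
\item[\textbf{T1}] $p\le n$ and $c_n\to c\in(0,1]$.
\item[\textbf{T2}] $s_0I\preceq\Sigma\preceq s_1I$ for constants $0<s_0\le1\le s_1$.
\item[\textbf{T3}] $\tr\Sigma=pn$, and $\|a\|+\|b\|\le n^{-\delta}$ for a constant $\delta>0$.
\item[\textbf{T4}] The model is balanced, $K$ is fixed, and $\|A_r\|,\|B_r\|$ are bounded. The eigenvalues of $\Lambda_n\Theta_n$ converge to $1,\rho_1,\dots,\rho_{K-1}$.
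\end{enumerate}
In a balanced model $1$ is always an eigenvalue of $\Lambda_n\Theta_n$. Under \textbf{T2}, the others lie in $[0,(1-s_0)^2]$ (Lemma \ref{lem:gap}).

\subsection{Main Result}

Our first result concerns the moment ratio statistic
\[
T_n=n\Big(\frac{p\tr S_n^2}{(\tr S_n)^2}-1-c_n\Big).
\]

\begin{theorem}\label{thm:boundary}
Suppose \textbf{T1}--\textbf{T3} hold, with $K$ depending arbitrarily on $n$.
\begin{enumerate}
\item If $\Delta_n\to\infty$, then $T_n\to\infty$ in probability, whereas $T_n$ is tight under sphericity.
\item If $\Delta_n$ is bounded, then so are $\KL(P_n^\Sigma\,|\,P_n^I)$ and $\KL(P_n^I\,|\,P_n^\Sigma)$. In particular, $P_n^\Sigma$ and $P_n^I$ are mutually contiguous.
\end{enumerate}
Hence a consistent eigenvalue test of $I$ against $\Sigma$ exists if and only if $\Delta_n\to\infty$.
\end{theorem}

Define the shifted Chebyshev polynomials $\Gamma_k$ and their LSS by
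\[
\Gamma_k\big(1+c_n+\sqrt{c_n}(w+w^{-1})\big)=w^k+w^{-k},\qquad
\xi_{nk}=\tr\Gamma_k(S_n)-p\int\Gamma_k\,dF^{c_n},
\]
and write $\xi_n=(\xi_{nk})_{k\ge1}\in\mathbb R^{\mathbb N}$. Given $\rho=(\rho_j)$, set
\begin{equation}\label{limit}
\tau_k=1+\sum_j\rho_j^k,\qquad
\mu_k=\begin{cases}(2-\beta)\tau_{k/2},&k\text{ even},\\0,&k\text{ odd},\end{cases}\qquad
\G_\rho=\bigotimes_{k\ge1}N\Big(\mu_k,\frac{2k\tau_k}{\beta}\Big).
\end{equation}
Let $\mu_k^0$ be the value of $\mu_k$ at $\rho=0$. If all $\rho_j<1$, then $\tau_k-1$ decays geometrically. By Kakutani's theorem, $\G_\rho$ and $\G_0$ are then equivalent, with log-likelihood ratio $\mathcal L=\sum_{k\ge1}\mathcal L_k$, where
\[
\mathcal L_k(\xi)=\frac{\beta}{4k}\Big[(\xi_k-\mu_k^0)^2-\frac{(\xi_k-\mu_k)^2}{\tau_k}\Big]-\frac12\log\tau_k .
\]

\begin{theorem}\label{thm:main}
Suppose \textbf{T1} holds, and $\Sigma,\Sigma'$ satisfy \textbf{T2} and \textbf{T4} with limits $\rho,\rho'$. Then for every $\lambda>0$,
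\begin{equation}\label{tv}
\|P_n^\Sigma-\lambda P_n^{\Sigma'}\|_1\longrightarrow\|\G_\rho-\lambda\G_{\rho'}\|_1 .
\end{equation}
In particular, the two spectra merge in total variation if $\rho=\rho'$. Moreover, under $P_n^I$,
\begin{equation}\label{lr}
\Big(\frac{dP_n^\Sigma}{dP_n^I},\ \xi_n\Big)\overset{d}{\longrightarrow}\big(e^{\mathcal L(\xi)},\ \xi\big),\qquad \xi\sim\G_0 .
\end{equation}
\end{theorem}

Contiguity is not special to the Mar\v{c}enko--Pastur law. From now on, write
\[
\Sigma_t=\Sigma-(1-t)I,\qquad t_0\le t\le1,\qquad\text{where } t_0\in[1-s_0/2,1)\text{ is fixed}.
\]

\begin{theorem}\label{thm:general}
Suppose \textbf{T1} holds with $c<1$, and $\Sigma,\Sigma'$ satisfy \textbf{T2}, with $K$ arbitrary. Assume that there are $t_0$ and $R$ such that, for all $n$ and $t\in[t_0,1]$, the centerings of $\Sigma_t$ and $\Sigma'_t$ coincide and are $R$-regular. Then both relative entropies between $P_n^\Sigma$ and $P_n^{\Sigma'}$ are bounded.
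\end{theorem}

\begin{remark}
Distinct models often share a centering. Suppose $A_r=\tilde A_r\otimes I_2$ and $B_r=\tilde B_r\otimes I_2$. Let $J_m=I_{m/2}\otimes\operatorname{diag}(1,-1)$ and $\Sigma'=\Sigma+\epsilon J_p\otimes J_n$ with $|\epsilon|<s_0$. The two blocks of $M$ are orthogonal to $J_p$ and $J_n$, so the same $M$ solves \eqref{dyson} for $\Sigma_t$ and $\Sigma_t'$. Whenever $c<1$ and the regularity assumption holds, the added term cannot be detected consistently from the spectrum.
\end{remark}

\subsection{Construction of the Flow}

Let $W$ be a $p\times n$ matrix of independent real or complex Brownian motions with $\E|W_{ij}(s)|^2=s$. Put $X(t)=X(t_0)+W(t-t_0)$. The singular values $\x(t)$ of $X(t)/\sqrt n$ form a Markov process, described in Lemma \ref{lem:sde}. If $\x(t_0)\sim P_n^{\Sigma_{t_0}}$, then $\x(t)\sim P_n^{\Sigma_t}$.

Let $\nu_t=\nu_{n,t}$, $t\in[t_0,1]$, be $R$-regular measures, weakly continuous in $t$. Define their quantiles by $\nu_t[\gamma_i(t),\infty)=i/p$, with $\gamma_p(t)=e_-$. A \emph{test function} is a smooth even function supported in $[-4R,4R]$.

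\begin{definition}
A sequence of laws for $\x(t_0)$, carried by vectors with distinct positive entries, is \emph{admissible} for $(\nu_t)$ if there are $C$ and $\delta_1\in(0,1/10]$ such that, for all $t\in[t_0,1]$ and all test functions $f$,
\begin{gather}
\E x_1(t)^4\le C,\qquad \mathbb P\Big(\max_i|x_i(t)-\gamma_i(t)|>n^{-\delta_1}\Big)\le Cn^{-10},\label{A1}\\
\E\Big|\sum_if(x_i(t))-p\int f\,d\nu_t\Big|^2\le C\|f\|_{C^8}^2.\label{A2}
\end{gather}
\end{definition}

The following wrapper lemma says that the whole spectrum at time $1$ is no more informative than the polynomial LSS at the earlier time $t_0$.

\begin{lemma}\label{lem:wrapper}
Assume \textbf{T1}. Take two sequences of initial laws that are admissible for the same $(\nu_t)$, and let $P_n,P_n'$ be the resulting laws of $\x(1)$.
\begin{enumerate}
\item $\KL(P_n\,|\,P_n')$ is bounded.
\item Suppose that the vector $\big(\sum_ix_i(t_0)^{2k}-p\int s^{2k}d\nu_{t_0}\big)_{k\ge1}$ converges in distribution to $\pi$ under the first sequence, and to $\pi'$ under the second. Then for every $\lambda>0$,
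\[
\limsup_n\|P_n-\lambda P_n'\|_1\le\|\pi-\lambda\pi'\|_1 .
\]
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorems \ref{thm:boundary}, \ref{thm:main} and \ref{thm:general}}

We assume Lemma \ref{lem:wrapper} and the lemmas of Sections \ref{sec:essential} and \ref{sec:clt}.

\textbf{Theorems \ref{thm:boundary} and \ref{thm:general}.} The entropy bounds follow from Lemma \ref{lem:admissible} and part 1 of Lemma \ref{lem:wrapper}. They imply contiguity, because every event $E$ satisfies $P(E)\log(1/P'(E))\le\KL(P\,|\,P')+\log2$.

Under \textbf{T3}, the matrices $a,b$ are traceless and $\E\tr S_n=p$. Wick's formula gives
\begin{align*}
\E\tr S_n^2&=\tr(I+a)^2+c_n^2\tr(I+b)^2+(2-\beta)n^{-2}\tr\Sigma^2\\
&=p(1+c_n)+\|a\|_F^2+c_n^2\|b\|_F^2+O(1).
\end{align*}
By the Gaussian Poincar\'e inequality and \eqref{norm} below, $\tr S_n$ and $\tr S_n^2$ have bounded variances. Therefore $T_n=c_n^{-1}\|a\|_F^2+c_n\|b\|_F^2+O_P(1)$, which proves part 1. If $\Delta_n\not\to\infty$, part 2 applies along a subsequence and excludes a consistent test.

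\textbf{Theorem \ref{thm:main}.} By Lemma \ref{lem:clt}, $\xi_n$ converges in distribution to $\G_\rho$ under $\Sigma$ and to $\G_{\rho'}$ under $\Sigma'$. The norm $\|\cdot\|_1$ decreases under measurable maps and is weakly lower semicontinuous. So the lower limit in \eqref{tv} is at least the right side.

By Lemma \ref{lem:gap}, the covariance $\Sigma_{t_0}/t_0$ satisfies \textbf{T4} with nonzero limits $\rho_j/t_0^2$. The centered moments are triangular linear functions of the Chebyshev statistics, with convergent coefficients. Hence Lemmas \ref{lem:wrapper}, \ref{lem:admissible} and \ref{lem:clt} give
\[
\limsup_n\|P_n^\Sigma-\lambda P_n^{\Sigma'}\|_1\le\|\G_{\rho/t_0^2}-\lambda\G_{\rho'/t_0^2}\|_1 .
\]
Now let $t_0\uparrow1$. The entropy $\KL(\G_{\rho/t_0^2}\,|\,\G_\rho)$ is a series in $k$ whose terms tend to zero. The terms are dominated by a geometric sequence, since $\rho_j/t_0^2\le(1-s_0)^2/(1-s_0/2)^2<1$. So $\G_{\rho/t_0^2}\to\G_\rho$ in total variation, and likewise for $\rho'$. This proves \eqref{tv}.

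Let $\mathcal R_n=dP_n^\Sigma/dP_n^I$. The entropy bound makes $\mathcal R_n$ uniformly integrable under $P_n^I$. Any subsequential limit $(\mathcal R,\xi)$ of $(\mathcal R_n,\xi_n)$ therefore satisfies $\E[\mathcal R\,|\,\xi]=e^{\mathcal L(\xi)}$. By \eqref{tv} with $\Sigma'=I$,
\[
\E|\mathcal R-\lambda|=\E\big|\E[\mathcal R\,|\,\xi]-\lambda\big|\qquad\text{for all }\lambda>0 .
\]
This is the case of equality in Jensen's inequality. So almost surely the conditional law of $\mathcal R$ given $\xi$ lies on one side of every rational $\lambda$, and it is a point mass. This proves \eqref{lr}. \qed

\subsection{Applications}

The null hypothesis in \cite{HP} is $\Sigma=\sigma^2I$ with $\sigma$ unknown. A sequence of tests $\phi_n$ has \emph{level} $\alpha\in(0,1)$ if $\limsup_n\sup_\sigma\E_{\sigma^2I}\phi_n\le\alpha$. For $\rho\neq0$, the variable $\mathcal L_*=\sum_{k\ge2}\mathcal L_k$ has a continuous law. Define
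\[
\Pi_\rho(\alpha)=\G_\rho(\mathcal L_*>u_\alpha),\qquad\text{where }\G_0(\mathcal L_*>u_\alpha)=\alpha .
\]
Since $\G_\rho$ and $\G_0$ are equivalent, $\Pi_\rho(\alpha)<1$.

\begin{corollary}\label{cor}
Suppose \textbf{T1}, \textbf{T2} and \textbf{T4} hold with $\rho\ne0$.
\begin{enumerate}
\item Every eigenvalue test of level $\alpha$ has power at most $\Pi_\rho(\alpha)+o(1)$. A scale invariant test based on LSS, which depends on $\rho$, attains this bound.
\item For every test of level $\alpha$ based on the whole matrix $X$, there are non-random unitary (for $\beta=1$, orthogonal) $U_n,V_n$ such that its power against $U_nXV_n$ is at most $\Pi_\rho(\alpha)+o(1)$.
\item Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. The test of asymptotic size $\alpha$ that rejects for large $T_n$ has limiting power
\[
1-\Phi\Big(\frac{z_\alpha-(2-\beta)(\tau_1-1)/2}{\sqrt{\tau_2}}\Big)<\Pi_\rho(\alpha).
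\]
\end{enumerate}
\end{corollary}

\begin{proof}
\textbf{Proof of 1:} Pass to a subsequence along which $(\phi_n,\xi_n)\to(\varphi,\xi)$ in distribution under $P_n^I$, and put $\phi(\xi)=\E[\varphi\,|\,\xi]$. By \eqref{lr} and uniform integrability, the power tends to $\int\phi\,d\G_\rho$.

The log-likelihood ratio of $(1+h/n)I$ to $I$ is a function of $\tr S_n$. It equals
\[
\tfrac\beta2\big(h\sqrt c\,\xi_{n1}-ch^2/2\big)+o_P(1).
\]
By Fatou's lemma, $\phi$ has mean at most $\alpha$ under every translate of $\G_0$ in the first coordinate. Average over translations with law $N(0,2(\tau_1-1)/\beta)$. The log-likelihood ratio of $\G_\rho$ to this mixture is $\mathcal L_*$, so the Neyman--Pearson lemma gives the bound.

For attainment, let $\hat\xi_{nk}$ be $\xi_{nk}$ computed from $pS_n/\tr S_n$. Under both $I$ and $\Sigma$,
\[
\hat\xi_{nk}=\xi_{nk}-(\tr S_n-p)\int x\Gamma_k'(x)\,dF^{c_n}(x)+o_P(1).
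\]
The measure $x\,dF^{c_n}(x)$ is a semicircle law, and $\Gamma_k'$ is its orthogonal polynomial of degree $k-1$. So the integral vanishes for $k\ge2$. It remains to reject when $\sum_{k=2}^{k_n}\mathcal L_k(\hat\xi_n)>u_\alpha$, with $k_n\to\infty$ slowly enough.

\textbf{Proof of 2:} Average $\phi_n(UXV)$ over Haar distributed $U,V$. This gives an eigenvalue test of level $\alpha$, whose power is the average of the powers against the rotated models. Now apply part 1.

\textbf{Proof of 3:} We have $T_n=\hat\xi_{n2}$, so the formula follows from Lemma \ref{lem:clt}. Since $\tau_3>1$, the term $\mathcal L_3$ is unbounded above. Thus $\{\mathcal L_*>u_\alpha\}$ has positive conditional probability for every value of $\xi_2$. The uniqueness part of the Neyman--Pearson lemma gives the strict inequality.
\end{proof}

\textbf{The checkerboard.} Let $p,n$ be even, $K=2$, $A_{1,2}=I\pm J_p$ and $B_{1,2}=\frac12(I\pm\epsilon J_n)$. These matrices are diagonal, and the entries of $X$ are independent with variances $1\pm\epsilon$. The model is balanced, and $\rho_1=\epsilon^2$.

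For every $\epsilon\in(0,1)$ no eigenvalue test is consistent. At level $0.05$, the limiting power of the moment ratio test is below $0.21$ for all such $\epsilon$. The envelope, however, tends to $1$ as $\epsilon\uparrow1$, because arbitrarily many independent coordinates in \eqref{limit} then have nearly twice their null variance. For the same reason, Lemma \ref{lem:clt} gives a consistent test at $\epsilon=1$.

So the lower bound in \textbf{T2} cannot simply be dropped. Neither can the norm bound in \textbf{T3}: a supercritical spike has bounded $\Delta_n$, yet the largest eigenvalue detects it (see \cite{OMH}).

\section{Proof Sketch}\label{sec:sketch}

\begin{enumerate}
\item Admissibility involves only scales larger than a small negative power of $n$. It follows from Gaussian concentration and the bounds of \cite{BBH} (Section \ref{sec:essential}).
\item In the Wick expansion of a balanced model, leaves can be deleted from a diagram without changing its weight. Only cycles remain, and they produce the numbers $\tau_k$ (Section \ref{sec:clt}).
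\item For two flows $\x,\y$ with the same noise, $D=n\sum_i(x_i-y_i)^2$ decreases at a rate at least $\mathcal E$, a Dirichlet form. At each scale $\ell$, we bound $D$ by $C\sqrt\ell\,\mathcal E$ plus squared differences of LSS.
\item We cut $[t_0,1]$ into three equal parts. On the first, we let $\ell$ grow and bring $\E D$ from $O(n^2)$ down to $O(1)$. On the second, we keep $\ell$ fixed and show that $D\to0$ if the initial moments agree. On the third, the entropy between the two flows is bounded by $CD$ (Section \ref{sec:merge}).
\end{enumerate}

\section{Essential Quantities and Results}\label{sec:essential}

\begin{lemma}\label{lem:admissible}
Under \textbf{T1}--\textbf{T3} with $\Delta_n$ bounded, the laws $P_n^{\Sigma_{t_0}}$ are admissible for $\nu_t=\nu^{tI}$. Under the assumptions of Theorem \ref{thm:general}, they are admissible for $\nu_t=\nu^{\Sigma_t}$.
\end{lemma}

\begin{proof}
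Let $X$ have covariance $\Sigma_t$. All bounds below are uniform in $t$, which we drop from $x_i,\gamma_i$ and $\nu$. Write $G=(H-z)^{-1}$ and $\eta=\Im z\in(0,2]$.

\textbf{Step 1: Reduction to means.} A Gaussian matrix $Y$ with covariance at most $sI$ can be completed to white noise of variance $s$ by adding an independent one. By Jensen's inequality,
\begin{equation}\label{norm}
\E\|Y\|^4\le Cs^2n^2 .
\end{equation}
This bounds $\E x_1^4$. Write $X=\Sigma_t^{1/2}g$, with $g$ standard Gaussian. As a function of $g$, each $x_i$ is $\sqrt{s_1/n}$-Lipschitz. By the Hoffman--Wielandt inequality, $\sum_if(x_i)$ is $\sqrt{s_1}\|f'\|_\infty$-Lipschitz. Hence $\operatorname{Var}\sum_if(x_i)\le C\|f'\|_\infty^2$, and
\begin{equation}\label{conc}
\mathbb P\Big(\max_i|x_i-\E x_i|>n^{-1/3}\Big)\le n^{-10}.
\end{equation}
It remains to prove, for some $\delta_2>0$,
\begin{equation}\label{means}
\Big|\E\sum_if(x_i)-p\int f\,d\nu\Big|\le C\|f\|_{C^8},\qquad \max_i|\E x_i-\gamma_i|\le Cn^{-\delta_2}.
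\end{equation}
For even $f$ we have $\tr f(H)=2\sum_if(x_i)+(n-p)f(0)$. By the Helffer--Sj\"ostrand formula with an extension of order seven, the first bound in \eqref{means} follows from
\begin{equation}\label{resolvent}
|\E\tr G-\tr M|\le C\eta^{-7},
\end{equation}
where $M$ is the solution of \eqref{dyson} that defines $\nu$.

\textbf{Step 2: Exact centering.} Suppose that $\Sigma$ is balanced, or that we are in the setting of Theorem \ref{thm:general}. Then $\nu=\nu^{\Sigma_t}$. Lemma \ref{lem:bbh} applies with $v^2\le2s_1/n$ and $\sigma^2\le s_1$. It gives
\begin{equation}\label{matrixbias}
\|\E G-M\|\le Cn^{-1}\eta^{-5},
\end{equation}
and so \eqref{resolvent}. Together with \eqref{conc}, it also shows that each $\E x_i$ is within $\epsilon_n=n^{-1/5}$ of $\{0\}\cup[e_-,e_+]$. We claim that $\E x_p\ge e_--2\epsilon_n$.

In the balanced case, we may assume $e_->2\epsilon_n$. Let $Z$ be an independent real standard Gaussian matrix, and consider $\sqrt{1-u}\,X+\sqrt{ut}\,Z$ for $u\in[0,1]$. All these matrices have the same $M$. So the continuous function $u\mapsto\E x_p$ avoids $(\epsilon_n,e_--\epsilon_n)$. At $u=1$ it is at least $e_-$, by Lemma \ref{lem:gordon}. The claim follows.

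In the setting of Theorem \ref{thm:general}, the vector $X^*u$ has covariance at least $(s_0/2)I$ for each unit vector $u$. Hence $\mathbb P(\|X^*u\|\le2\epsilon\sqrt n)\le(C\epsilon)^{\beta n}$. Since $\|X\|\le C\sqrt n$ with probability tending to one, it suffices to test $u$ in a net of size $(C/\epsilon)^{\beta p}$. As $c<1$, we get $\mathbb P(x_p\ge\epsilon)\to1$ for a small constant $\epsilon$. The claim follows again.

Now put $\ell=n^{-1/10}$, and suppose that $\E x_i>\gamma_i+4\ell$. Then $\gamma_i+3\ell\le e_+$. Choose a test function with $0\le f\le1$ and $\|f\|_{C^8}\le C\ell^{-8}$, equal to $1$ on $[0,\gamma_i+2\ell]$ and to $0$ beyond $\gamma_i+3\ell$. By \eqref{conc} and regularity,
\[
\E\sum_jf(x_j)\le p-i+1,\qquad p\int f\,d\nu\ge p-i+p\ell^{3/2}/R .
\]
This contradicts the first bound in \eqref{means}, because $\ell^{-8}=o(n\ell^{3/2})$. If instead $\E x_i<\gamma_i-4\ell$, the claim gives $\gamma_i-3\ell\ge e_-$. A function that falls from $1$ to $0$ on $[\gamma_i-3\ell,\gamma_i-2\ell]$ gives a contradiction in the same way. This proves \eqref{means}.

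\textbf{Step 3: Bounded imbalance.} Let $\Xi=a\otimes I+I\otimes b^\top$, so that $\|\Xi\|\le n^{-\delta}$. Since $a$ and $b$ are traceless, $\Sigma-\Xi$ is balanced, and Step 2 applies to it. We have $\|\Sigma_t^{1/2}-(\Sigma_t-\Xi)^{1/2}\|\le n^{-\delta/2}$. Build both matrices from the same $g$. By \eqref{norm} and Weyl's inequality, the two values of $\E x_i$ differ by at most $Cn^{-\delta/2}$. This gives the second bound in \eqref{means}.

For the first, let $F(u)=\E_u\tr G$, where $\E_u$ refers to the covariance $\Sigma_t-\Xi+u\Xi$, $u\in[0,1]$. Gaussian interpolation gives $F^{(j)}(u)=\E_u\mathcal D^j\tr G$, where $\mathcal D$ is the constant coefficient second order operator associated with $\Xi$. Using $\partial G=-G(\partial H)G$, we find
\begin{equation}\label{firstder}
\mathcal D\tr G=\frac1n\sum_{(\mathsf A,\mathsf B)}\frac{\partial}{\partial z}\Big[\tr(\mathsf AG)\tr(\mathsf BG)+(2-\beta)\tr(\mathsf AG\mathsf BG)\Big],
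\end{equation}
where $(\mathsf A,\mathsf B)$ runs over $(a\oplus0,\,0\oplus I)$ and $(I\oplus0,\,0\oplus b)$.

Let $\mathsf e$ denote $a\oplus0$ or $0\oplus b$. Its trace norm is at most $\sqrt{n\Delta_n}$, and $\tr\mathsf eM=0$. By \eqref{matrixbias} and the Poincar\'e inequality, $\E_0|\tr\mathsf eG|\le C\sqrt{\Delta_n/n}\,\eta^{-5}$. So the bracket in \eqref{firstder} has $\E_0$-mean $O(\sqrt{n\Delta_n}\,\eta^{-6})$. Cauchy's estimate gives $|F'(0)|\le C\sqrt{\Delta_n/n}\,\eta^{-7}$.

In general, applying $\mathcal D$ to a product of traces contributes a factor $1/n$. It inserts two letters $G$, one letter $\mathsf e$ and one block projection, and it increases the number of traces by at most one. So $\mathcal D^2\tr G$ is a sum of boundedly many terms of the following form: $n^{-2}$ times a product of at most three traces, containing in total five letters $G$ and two letters $\mathsf e$. Apart from powers of $\eta^{-1}$, a trace with zero, one or two letters $\mathsf e$ is bounded by $2n$, $\sqrt{n\Delta_n}$ or $\Delta_n$ respectively. Hence $|F''(u)|\le C\Delta_n\eta^{-5}$. Taylor's formula now gives \eqref{resolvent}.
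\end{proof}

\section{Finite Dimensional Convergence of $\{\xi_{nk}\}$}\label{sec:clt}

\begin{lemma}\label{lem:gap}
If $\Sigma\succeq s_0I$ is balanced, the eigenvalues of $\Lambda_n\Theta_n$ are $1$ and $K-1$ numbers in $[0,(1-s_0)^2]$. The covariance $\Sigma_t/t$ is balanced and has $K+1$ terms. Its corresponding numbers are those of $\Sigma$ divided by $t^2$, together with a zero.
\end{lemma}

\begin{proof}
Equip Hermitian matrices with the normalized Hilbert--Schmidt inner product. Define
\[
\Psi_\Sigma(N)=\frac1n\E XNX^*=\frac1n\sum_rA_r\tr(B_rN).
\]
Its adjoint is $\Psi_\Sigma^*(N)=p^{-1}\sum_rB_r\tr(A_rN)$. Thus $\Psi_\Sigma\Psi_\Sigma^*$ and $\Lambda_n\Theta_n$ have the same nonzero eigenvalues. By balance, both maps send $I$ to $I$, and hence traceless matrices to traceless matrices. On traceless matrices $\Psi_I$ vanishes, which gives the assertion about $\Sigma_t/t$.

It also shows that on traceless matrices $\Psi_\Sigma$ agrees with the positive map $\Psi'=\Psi_{\Sigma-s_0I}$. For any orthonormal bases $(u_i)$ and $(u_j')$, the weights $p^{-1}u_i^*\Psi'(u_j'u_j'^*)u_i$ are nonnegative. They have total mass $1-s_0$ and uniform marginals. Taking eigenbases of two Hermitian matrices and applying Cauchy--Schwarz, we see that $\Psi'$ has norm at most $1-s_0$.
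\end{proof}

For commuting p.s.d.\ factors, the existence of the next limit is a case of \cite{HP}. We need it in diagonal form and for general Hermitian factors, so we compute it directly.

\begin{lemma}\label{lem:clt}
Under \textbf{T1} and \textbf{T4}, $\xi_n$ converges in distribution to $\G_\rho$.
\end{lemma}

\begin{proof}
Represent $\tr S_n^k$ by a polygon with $2k$ sides, whose corners are alternately row and column indices. By Wick's formula, the joint cumulant of $m$ such traces is a sum over connected gluings of the $m$ polygons. The sides are glued in pairs, with row corners matched to row corners. When $\beta=2$, a side carrying $X$ must be glued to a side carrying $\overline X$.

A gluing yields a bipartite graph on a closed surface, with $E$ edges, $V_1$ row vertices and $V_2$ column vertices. By \eqref{cov}, it contributes $c_n^{V_1}n^{V_1+V_2-E}$ times a weight. The weight is a sum over labellings of the edges by $\{1,\dots,K\}$ of a product over the vertices. A row vertex contributes the normalized trace of the product of the $A_r$ around it, and a column vertex does the same with the $B_r$.

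The weights are bounded by \textbf{T4}. Euler's formula gives $V_1+V_2-E\le2-m$. So the cumulants of order $m\ge3$ tend to zero, and for $m\le2$ only trees and graphs with one cycle matter.

Balance means that $\sum_rA_r\,n^{-1}\tr B_r=I$ and $\sum_rB_r\,p^{-1}\tr A_r=I$. Hence deleting a leaf does not change the weight. Every tree has weight $1$, so the trees contribute exactly $p\int x^kdF^{c_n}$ to $\E\tr S_n^k$, as they do for white noise. A graph with one cycle, of length $2j$, has weight $\tr(\Lambda_n\Theta_n)^j\to\tau_j$.

We now count the ways of folding trees out of a $2k$-gon so that $2j\ge2$ sides remain. Mark a side with $-$ if it is the return traversal of a tree edge, and with $+$ otherwise. This is a bijection onto the sign sequences with sum $2j$; its inverse is the cyclic matching of parentheses. Let $u$ be the number of row-to-column sides marked $-$. Then the number of column-to-row sides marked $+$ is $u+j$, and the trees have $u$ row vertices other than their roots. Giving the folding the weight $c_n^{u+j/2}$, we obtain the total
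\[
q_{kj}=\sum_u\binom ku\binom k{u+j}c_n^{u+j/2}=[w^j]\,(1+\sqrt{c_n}\,w)^k(1+\sqrt{c_n}/w)^k .
\]

For $m=2$, the two reduced $2j$-gons are glued to each other along the cycle. There are $j$ ways to do so if $\beta=2$, and $2j$ ways if $\beta=1$. For $m=1$, the reduced polygon has $4j$ sides and runs twice around the cycle. There is one such gluing. It pairs $X$ with $X$, so it occurs only if $\beta=1$. In both cases, the $j$ row vertices of the cycle are accounted for by the factors already included in the $q$'s. Therefore
\begin{align*}
\E\tr S_n^k-p\int x^kdF^{c_n}&=(2-\beta)\sum_{j\ge1}\tau_jq_{k,2j}+o(1),\\
\operatorname{Cov}(\tr S_n^k,\tr S_n^l)&=\frac2\beta\sum_{j\ge1}j\tau_jq_{kj}q_{lj}+o(1).
\end{align*}
Finally, the generating function shows that $x^k=q_{k0}+\sum_{j=1}^kq_{kj}\Gamma_j(x)$. Thus $\tr S_n^k-p\int x^kdF^{c_n}=\sum_jq_{kj}\xi_{nj}$. This triangular system has diagonal entries $c_n^{k/2}$, and inverting it gives \eqref{limit}.
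\end{proof}

\section{Proof of Lemma \ref{lem:wrapper}}\label{sec:merge}

Couple the two initial laws in any way. Let $\x(t)$ and $\y(t)$ solve \eqref{sde} with the same Brownian motions. Put $v_i=x_i-y_i$ and
\[
D=n\sum_iv_i^2,\qquad \mathcal E=\sum_{i<j}\frac{(v_i-v_j)^2}{(x_i-x_j)(y_i-y_j)},\qquad L(f)=\sum_i\big(f(x_i)-f(y_i)\big).
\]
The noise cancels in $v$, and \eqref{sde} gives
\[
dD=-\Big[\mathcal E+\sum_{i<j}\frac{(v_i+v_j)^2}{(x_i+x_j)(y_i+y_j)}+\kappa\sum_i\frac{v_i^2}{x_iy_i}\Big]dt .
\]
In the real square case there are also reflection terms. They are nonpositive, since $v_p\le0$ when $x_p=0$, and $v_p\ge0$ when $y_p=0$. Hence
\begin{equation}\label{energy}
D(t')+\int_t^{t'}\mathcal E(s)\,ds\le D(t),\qquad t\le t'.
\end{equation}
This computation also proves pathwise uniqueness for \eqref{sde}. By the Yamada--Watanabe theorem its solutions are strong, so the coupling is well defined.

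\subsection{A Nash-type inequality}

Fix a smooth even $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-3,3]$ and supported in $[-4,4]$. For $n^{-\delta_1}\le\ell\le1/(10R)$ and integers $5\le m\le R/\ell$, define
\[
f_m(s)=-\int_{|s|}^\infty\chi(u/\ell-m)\,du .
\]
These functions are constant near $0$. They are test functions supported in $[-3R,3R]$, with $\|f_m\|_{C^8}\le C\ell^{-7}$. Let $\mathcal G_t$ be the \emph{good} event on which $x_i(t)$ and $y_i(t)$ are within $n^{-\delta_1}$ of $\gamma_i(t)$ for all $i$.

\begin{lemma}\label{lem:nash}
On $\mathcal G_t$ we have, at time $t$,
\[
D\le C\sqrt\ell\,\mathcal E+C\ell^{-3}\sum_mL(f_m)^2 .
\]
\end{lemma}

\begin{proof}
We can write
\[
L(f_m)=\sum_jw_{mj}v_j,\qquad w_{mj}=\int_0^1f_m'(y_j+uv_j)\,du\in[0,1].
\]
Put $N_m=\sum_jw_{mj}$. Partition the indices into $I_5=\{i:\gamma_i<6\ell\}$ and $I_m=\{i:m\ell\le\gamma_i<(m+1)\ell\}$ for $m\ge6$.

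Suppose $I_m\neq\emptyset$. Then the support of $\nu_t$ meets $[m\ell,(m+1)\ell]$; for $m=5$ this uses $e_+\ge10\ell$. So $[(m-1)\ell,(m+2)\ell]$ contains a piece of the support of length $\ell$, and hence at least $p\ell^{3/2}/R-1$ quantiles $\gamma_j$. Each of these indices has $w_{mj}=1$. Thus $N_m\ge n\ell^{3/2}/C$.

If $i\in I_m$ and $w_{mj}>0$, then $\gamma_i$ and $\gamma_j$ are both within $5\ell$ of $m\ell$. So $|x_i-x_j|$ and $|y_i-y_j|$ are at most $12\ell$. Apply Jensen's inequality to the identity
\[
v_i=\frac{L(f_m)}{N_m}+\sum_j\frac{w_{mj}}{N_m}(v_i-v_j).
\]
This gives
\[
v_i^2\le\frac{2L(f_m)^2}{N_m^2}+\frac{288\,\ell^2}{N_m}\sum_{j\ne i}\frac{(v_i-v_j)^2}{(x_i-x_j)(y_i-y_j)} .
\]
Multiply by $n$ and sum over $i$, using $|I_m|\le n$.
\end{proof}

We integrate Lemma \ref{lem:nash} over $[t,t+h]$. Since $D$ is nonincreasing, \eqref{energy} gives
\begin{equation}\label{key}
D(t+h)\le\frac{C\sqrt\ell}{h}D(t)+\frac1h\int_t^{t+h}\Big(C\ell^{-3}\mathbf 1_{\mathcal G_s}\sum_mL_s(f_m)^2+\mathbf 1_{\mathcal G_s^c}D(s)\Big)ds .
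\end{equation}
By \eqref{A1}, we have $\E D(s)^2\le Cn^4$, and so $\E\mathbf 1_{\mathcal G_s^c}D(s)\le Cn^{-3}$. By \eqref{A2}, we have $\E L_s(f)^2\le C\|f\|_{C^8}^2$, whatever the initial coupling.

Let $h_0=(1-t_0)/3$, $t_1=t_0+h_0$ and $t_2=t_0+2h_0$.

\subsection{The entropy bound}

Write $d(t)=\E D(t)$, so that $d(t)\le n^3$. Taking expectations in \eqref{key},
\[
d(t+h)\le C_1\sqrt\ell\,d(t)/h+C_1\ell^{-18}.
\]
Let $\theta=\min(1/36,\delta_1/3)$, and suppose that $d(t)$ exceeds a large constant $d_*$. Then $\ell=d(t)^{-\theta}$ is an allowed scale. With $h=4C_1d(t)^{-\theta/2}$ we get
\[
d(t+h)\le d(t)/4+C_1d(t)^{1/2}\le d(t)/2 .
\]
Start at $t_0$ and repeat this step until $d\le d_*$. The value of $d$ is at least halved each time, so the total time used is at most $4C_1d_*^{-\theta/2}/(1-2^{-\theta/2})$. For $d_*$ large this is less than $h_0$. Therefore
\begin{equation}\label{bounded}
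\E D(t_2)\le\E D(t_1)\le d_* .
\end{equation}

Given $\x(t_2)$, the vector $\x(1)$ has the law of the singular values of
\[
[\operatorname{diag}\x(t_2),\,0]+\sqrt{h_0/n}\,Z,
\]
with $Z$ standard Gaussian. The same holds for $\y$. These two Gaussian matrices have equal covariances, and their relative entropy is $\beta D(t_2)/(2h_0)$. Data processing, convexity and Pinsker's inequality give
\begin{equation}\label{entropy}
\KL(P_n\,|\,P_n')\le\frac{\beta\,\E D(t_2)}{2h_0},\qquad \|P_n-P_n'\|_1\le\E\min\Big(2,\sqrt{\beta D(t_2)/h_0}\Big).
\end{equation}
With \eqref{bounded}, this proves part 1 of Lemma \ref{lem:wrapper}.

\subsection{Merging of the spectra}

Let $\mathsf m_k(\x)=\sum_ix_i^{2k}$.

\begin{lemma}\label{lem:merge}
Suppose that two admissible sequences can be coupled so that $\mathsf m_k(\x(t_0))-\mathsf m_k(\y(t_0))\to0$ in probability for each $k$. Then $\|P_n-P_n'\|_1\to0$.
\end{lemma}

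\begin{proof}
By It\^o's formula, with $\mathsf m_0=p$,
\[
d\mathsf m_k=\frac{2k}{\sqrt{\beta n}}\sum_ix_i^{2k-1}d\omega_i+k\Big[\Big(1+\frac{(2-\beta)(k-1)}n\Big)\mathsf m_{k-1}+\frac1n\sum_{l=1}^{k-1}\mathsf m_l\mathsf m_{k-1-l}\Big]dt .
\]
Doob's inequality for $\|W\|$ shows that $\sup_tx_1(t)$ and $\sup_ty_1(t)$ are $O_P(1)$. Subtract the equations for $\x$ and $\y$. The martingale part has quadratic variation at most $O_P(1)D(t_0)/n^2$, which tends to zero by \eqref{A1}. The drift is at most $O_P(1)\sum_{l<k}|\mathsf m_l(\x)-\mathsf m_l(\y)|$. By induction on $k$, we get $\sup_t|L_t(q)|\to0$ in probability for every even polynomial $q$.

Fix $\ell$, $m$ and $\epsilon>0$, and let $\chi_R=\chi(\cdot/R)$. Since $f_m=f_m\chi_R$, there is an even polynomial $q$ with $\|f_m-q\chi_R\|_{C^8}\le\epsilon$. On $\mathcal G_s$ we have $L_s(q\chi_R)=L_s(q)$. So
\[
\int_{t_1}^{t_2}\mathbf 1_{\mathcal G_s}L_s(f_m)^2ds\le2\int_{t_1}^{t_2}L_s(f_m-q\chi_R)^2ds+2\sup_sL_s(q)^2 .
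\]
The first term on the right has mean at most $C\epsilon^2$. As $\epsilon$ is arbitrary, the left side tends to zero in probability.

Now \eqref{key} gives $D(t_2)\le C\sqrt\ell\,D(t_1)/h_0+o_P(1)$ for each fixed $\ell$. By \eqref{bounded}, letting $\ell\downarrow0$ shows that $D(t_2)\to0$ in probability. The second bound in \eqref{entropy} completes the proof.
\end{proof}

We finally prove part 2 of Lemma \ref{lem:wrapper}. Let $\vartheta$ be the total mass of $\pi\wedge\lambda\pi'$. Then $\|\pi-\lambda\pi'\|_1=1+\lambda-2\vartheta$, and we may assume $\vartheta>0$.

By Skorokhod's representation and gluing, $\x(t_0)$ can be coupled with a variable $\zeta\sim\pi$ so that its centered moments tend to $\zeta$ in probability. Let $\mathcal K_n(\zeta,\cdot)$ be the conditional law of $\x(t_0)$ given $\zeta$. Define $\mathcal K_n'$ in the same way from the second sequence and $\pi'$.

Now draw $\zeta$ from $\vartheta^{-1}(\pi\wedge\lambda\pi')$. Then draw $\x(t_0)$ from $\mathcal K_n(\zeta,\cdot)$ and $\y(t_0)$ from $\mathcal K_n'(\zeta,\cdot)$. The new laws of $(\zeta,\x(t_0))$ and $(\zeta,\y(t_0))$ are at most $1/\vartheta$ and $\lambda/\vartheta$ times the old ones. This has two consequences. First, the moments of $\x(t_0)$ and $\y(t_0)$ differ by $o_P(1)$. Second, the flow preserves the domination, so \eqref{A1} and \eqref{A2} still hold with a larger $C$.

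By Lemma \ref{lem:merge}, the new laws $\tilde P_n,\tilde P_n'$ at time $1$ satisfy $\|\tilde P_n-\tilde P_n'\|_1\to0$. The measures $P_n-\vartheta\tilde P_n$ and $\lambda P_n'-\vartheta\tilde P_n'$ are positive. Hence
\[
\|P_n-\lambda P_n'\|_1\le(1-\vartheta)+(\lambda-\vartheta)+\vartheta\|\tilde P_n-\tilde P_n'\|_1=\|\pi-\lambda\pi'\|_1+o(1).
\]
This concludes the proof of Lemma \ref{lem:wrapper}. \qed

\appendix
\section{A Few Established Results}

\begin{lemma}\label{lem:bbh}
(Theorems 2.1 and 2.8 of \cite{BBH}, in the arXiv numbering.) Let $H$ be a centered Hermitian $d\times d$ matrix with jointly Gaussian entries. Let $\sigma^2=\|\E H^2\|$, and let $v^2$ be the norm of the covariance matrix of its entries. Let $M$ solve \eqref{dyson}. Then
\[
\|\E(H-z)^{-1}-M(z)\|\le v^2\sigma^2(\Im z)^{-5}.
\]
Moreover, with probability at least $1-e^{-u^2}$, every eigenvalue of $H$ is within distance $C(\sqrt{v\sigma}(\log d)^{3/4}+vu)$ of the support of the measure with Stieltjes transform $\tr M$. Here $C$ is universal.
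\end{lemma}

\begin{lemma}\label{lem:gordon}
(Gordon; see \cite{DS}.) The smallest singular value of a real standard Gaussian $p\times n$ matrix, $p\le n$, has mean at least $\sqrt n-\sqrt p$.
\end{lemma}

\begin{lemma}\label{lem:sde}
(\cite{Br} for $\beta=1$ and \cite{KO} for $\beta=2$, rewritten for singular values.) If the entries of $\x(t_0)$ are distinct and positive, then they never collide. There are independent standard Brownian motions $\omega_i$ such that, with $\kappa=n-p+1-1/\beta\ge0$,
\begin{equation}\label{sde}
dx_i=\frac{d\omega_i}{\sqrt{\beta n}}+\frac1{2n}\Big[\frac{\kappa}{x_i}+\sum_{j\ne i}\Big(\frac1{x_i-x_j}+\frac1{x_i+x_j}\Big)\Big]dt .
\end{equation}
The coordinate $x_p$ stays positive unless $\beta=1$ and $p=n$. In that case $\kappa=0$, and the equation for $x_p$ has an additional nondecreasing reflection term, which grows only when $x_p=0$.
\end{lemma}

\end{document}
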